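\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\Proof}{\noindent{\bf Proof: }}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\numberwithin{equation}{section}

\begin{document}
\title{Extended FGM copulas: a characterization in every dimension and the exact range of the bivariate Spearman's Rho}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Amblard and Girard characterized the bivariate copulas $uv+\theta(\max(u,v))\phi(u)\phi(v)$ with smooth $\theta$ and $\phi$. We characterize the copulas of any dimension which, for each ordering of their arguments, are finite sums of products of univariate functions. Neither symmetry nor regularity is assumed, and all the singular components are computed. For the bivariate family, we find the minimal elements in the concordance order. It follows that the published lower bound $-3/4$ on Spearman's Rho is incorrect, and that the sharp bound is an explicit constant close to $-0.87275$. Finally, when $\phi$ is positive and unimodal, such a copula has exchangeable extensions to all dimensions if and only if it is positively quadrant dependent. This equivalence fails without unimodality.
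\end{abstract}

\section{Introduction}

Let $I=[0,1]$ and $d\geq 2$. A function $C$ on $I^d$ is a copula when it is the cumulative distribution function (cdf) of a vector with uniform margins, that is, when:
\begin{itemize}
\item[(P1)] $C(u)=0$ as soon as one coordinate of $u$ is zero,
\item[(P2)] $C(1,\dots,1,u_i,1,\dots,1)=u_i$ for all $i$ and all $u_i\in I$,
\item[(P3)] $\Delta(Q)\geq 0$ for every box $Q\subset I^d$, where the volume $\Delta(Q)$ is the alternating sum of the values of $C$ at the vertices of $Q$.
\end{itemize}
In dimension two, we write $\Pi(u,v)=uv$ and $M(u,v)=\min(u,v)$. We refer to~\cite{NELSEN} for the general theory.

The Farlie-Gumbel-Morgenstern (FGM) copulas $uv+\theta u(1-u)v(1-v)$ are the simplest perturbations of $\Pi$. They belong to the Sarmanov family $uv+f(u)g(v)$, whose admissible generators are described in~\cite{RLUF} and on which Spearman's Rho ranges over $[-3/4,3/4]$, see~\cite{SHU}. Recently, Blier-Wong~\cite{BW} represented these copulas as Bernoulli mixtures and used this to build multivariate versions. To reach stronger dependence, Amblard and Girard~\cite{AG} introduced
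\begin{equation}
\label{eqAG}
C_{\theta,\phi}(u,v)=uv+\theta(\max(u,v))\phi(u)\phi(v)
\end{equation}
under the assumption
\begin{itemize}
\item[(S)] $\theta$ and $\phi$ are continuously differentiable on $I$, the zeros of $\phi$ are isolated, and $\theta$ is not identically zero.
\end{itemize}
According to their Theorem~1, $C_{\theta,\phi}$ is then a copula if and only if $\phi(0)=0$, $\theta(1)\phi(1)=0$, $\theta'\leq 0$, and $\phi'(u)(\theta\phi)'(v)\geq -1$ for $u\leq v$. They also state that the range of Spearman's Rho is $[-3/4,1]$.

Other bivariate families with mass on the diagonal include the semilinear copulas~\cite{DUR,DKMS}, their generalization~\cite{FSUF}, and the transformed copulas of~\cite{XYZ}. Durante and Jaworski~\cite{DJ} gave a general bivariate criterion, based on Dini derivatives, which applies to non-smooth functions. In higher dimension, the closest result is due to Mai, Schenk and Scherer~\cite{MSS}. They characterized the copulas $\prod_i g_i(u_{(i)})$, where $u_{(1)}\leq\dots\leq u_{(d)}$ are the ordered arguments. A non-exchangeable version is given in~\cite{SS}. These two results concern a single product for each ordering, so that they cover neither~(\ref{eqAG}) nor the FGM family.

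In this paper, any finite number of products is allowed, with arbitrary real factors which may depend on the ordering. The copulas of this form are characterized in Section~\ref{secdef}. The result contains Theorem~1 of~\cite{AG}, and the regularity of the generators becomes a conclusion. In Section~\ref{measure}, the minimal elements of the bivariate family are identified, and the bound $-3/4$ is replaced by the correct one. Section~\ref{dependence} decides, for a positive unimodal generator, which bivariate copulas of the family have exchangeable extensions to every dimension. Multivariate examples are collected in Section~\ref{secsub}, and the appendix contains three lemmas.

\section{Definition and basic properties}
\label{secdef}

For a permutation $\sigma$ of $[d]=\{1,\dots,d\}$, let $T_\sigma=\{u\in I^d:\ u_{\sigma(1)}\leq\dots\leq u_{\sigma(d)}\}$. We study the functions $C:I^d\to{\mathbb R}$ such that, for some integer $R$ and every $\sigma$,
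\begin{equation}
\label{defcop}
C(u)=\sum_{r=1}^R\prod_{i=1}^d g^\sigma_{r,i}(u_i),\qquad u\in T_\sigma.
\end{equation}
The generators $g^\sigma_{r,i}:I\to{\mathbb R}$ are arbitrary, and they are not unique. A system of generators is called {\it regular} if there is a finite set $N$ such that all of them are locally absolutely continuous on $(0,1)\setminus N$.

The ties between coordinates are described by the ordered partitions $\pi=(B_1,\dots,B_k)$ of $[d]$ into non-empty blocks. For $t$ in $\Omega_k=\{0<t_1<\dots<t_k<1\}$, let $t^\pi\in I^d$ be the point whose coordinates equal $t_j$ on $B_j$. For $A\subset[d]$, let $\sigma(A)$ be the permutation which lists
$$
B_1\setminus A,\ B_1\cap A,\ \dots,\ B_k\setminus A,\ B_k\cap A,
$$
each set being written in increasing order. With empty products equal to one, put
$$
P_{A,r,j}=\prod_{i\in B_j\setminus A}g^{\sigma(A)}_{r,i},\qquad
Q_{A,r,j}=\prod_{i\in B_j\cap A}g^{\sigma(A)}_{r,i}.
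$$
For a regular system, we can then define almost everywhere (a.e.) on $\Omega_k$
\begin{equation}
\label{defc}
c_\pi(t)=\sum_{A\subset[d]}(-1)^{d-|A|}\sum_{r=1}^R\prod_{j=1}^k P_{A,r,j}(t_j)\,Q'_{A,r,j}(t_j).
\end{equation}
Whatever the dimension, only first derivatives of the generators appear.

\begin{theo}
\label{theocop}
A function $C$ of the form~(\ref{defcop}) is a copula if and only if
\begin{itemize}
\item[(a)] $C$ is continuous and satisfies (P1) and (P2),
\item[(b)] $C$ has a regular system of generators,
\item[(c)] for this system, $c_\pi\geq 0$ a.e.\ for every ordered partition $\pi$.
\end{itemize}
In this case, the reduction of Lemma~\ref{lemreg} turns any system of generators into a regular one with the same $R$, and (c) holds for every regular system. Moreover, if $U$ has cdf $C$, then, for every Borel set $E\subset I^d$,
\begin{equation}
\label{eqlaw}
\P(U\in E)=\sum_{\pi=(B_1,\dots,B_k)}\int_{\Omega_k}{\bf 1}_E(t^\pi)\,c_\pi(t)\,dt.
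\end{equation}
\end{theo}

\Proof We proceed in three steps.

\noindent 1. A copula is Lipschitz, so that it satisfies (a). Lemma~\ref{lemreg}, applied on each $T_\sigma$, yields (b).

\noindent 2. Let $C$ be a copula and take any regular system. Fix $\pi$ and disjoint compact intervals $J_1<\dots<J_k$ in $(0,1)\setminus N$. Cut each $J_j$ into $2^n$ equal closed pieces. Call {\it diagonal cells} the boxes $\prod_j (J'_j)^{B_j}$, where $J'_j$ is a piece of $J_j$, and let $S_n$ be the sum of their volumes.

The hyperplanes $\{u_i=s\}$ carry no mass, hence $S_n$ is the probability that $U$ lies in the union of the diagonal cells. These unions decrease to $\{t^\pi:\ t\in J_1\times\dots\times J_k\}$. By Lemma~\ref{lemsum}, the probability of this set is $\int_{J_1\times\dots\times J_k}c_\pi$. Since the intervals are arbitrary and no coordinate of $U$ charges $N$, the measure $D\mapsto\P(U\in\{t^\pi:\ t\in D\})$ on $\Omega_k$ has density $c_\pi$. This proves (c). Each point of $(0,1)^d$ equals $t^\pi$ for exactly one pair $(\pi,t)$, and~(\ref{eqlaw}) follows.

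\noindent 3. Conversely, assume (a), (b) and (c). Say that a box has order $k$ if it can be written $\prod_{j=1}^kJ_j^{B_j}$, where $\pi=(B_1,\dots,B_k)$ is an ordered partition and $J_1,\dots,J_k$ are non-degenerate intervals with disjoint interiors, listed from left to right. Cutting every side of a non-degenerate box at the endpoints of all its sides splits it into such boxes. By additivity of $\Delta$, it is enough to prove that boxes of order $k$ have non-negative volume. We use a downward induction on $k$, noting that there is no box of order larger than $d$.

Let $Q=\prod_jJ_j^{B_j}$ have order $k$. When the $J_j$ are subdivided, each resulting cell is either diagonal or of order larger than $k$. By the induction hypothesis,
\begin{equation}
\label{eqind}
\Delta(Q)\geq\sum_{Q'\ {\rm diagonal}}\Delta(Q').
\end{equation}
Subdividing at the points of $N$, we may thus assume that no $J_j$ has a point of $N$ in its interior. By continuity of $C$, we may then shrink the $J_j$ and assume that they are disjoint compact subsets of $(0,1)\setminus N$. Now~(\ref{eqind}), Lemma~\ref{lemsum} and (c) give
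$$
\Delta(Q)\geq\lim_{n\to\infty}S_n=\int_{J_1\times\dots\times J_k}c_\pi(t)\,dt\geq 0,
$$
which establishes (P3).
\CQFD

\noindent In~(\ref{eqlaw}), the partitions into singletons give the absolutely continuous component, and the other partitions give the singular one. In the exchangeable case, only $2^{d-1}$ inequalities remain.

\begin{coro}
\label{corosym}
Let $C(u)=H(u_{(1)},\dots,u_{(d)})$, where $H(x)=\sum_r\prod_i g_{r,i}(x_i)$ has regular generators. If $\pi$ has block sizes $n_1,\dots,n_k$ and $m_j=n_1+\dots+n_{j-1}$, then
$$
c_\pi(t)=\left[\prod_{j=1}^k\ \sum_{l=0}^{n_j-1}(-1)^l\binom{n_j-1}{l}\frac{\partial}{\partial x_{m_j+l+1}}\right]H,
$$
evaluated at the ordered point in which $t_j$ is repeated $n_j$ times.
\end{coro}

\Proof In~(\ref{defc}), the factor in position $m_j+l+1$ belongs to $Q_{A,r,j}$ exactly when $b=|B_j\setminus A|\leq l$. Summing over $A\cap B_j$ gives the coefficient $\sum_{b=0}^l(-1)^b\binom{n_j}{b}=(-1)^l\binom{n_j-1}{l}$.
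\CQFD

\noindent Let us return to dimension two. For arbitrary $f,g:I\to{\mathbb R}$, consider
\begin{equation}
\label{deffg}
C^{f,g}(u,v)=uv+f(\min(u,v))\,g(\max(u,v)).
\end{equation}
Family~(\ref{eqAG}) corresponds to $f=\phi$ and $g=\theta\phi$. Put
$$
u_*=\inf\{u:\ f(u)\neq 0\},\qquad v^*=\sup\{v:\ g(v)\neq 0\},\qquad J=(u_*,v^*).
$$
If $J$ is empty, then $C^{f,g}$ differs from $\Pi$ at one point at most, and it is a copula only when it equals $\Pi$. Otherwise, the criterion applies directly to the given generators.

\begin{coro}
\label{corobiv}
Let $u_*<v^*$. Then $C^{f,g}$ is a copula if and only if $f$ and $g$ are locally Lipschitz on $J$ and
\begin{itemize}
\item[(a$'$)] $f(u_*)=0$ and $f(u)\to 0$ as $u\downarrow u_*$,
\item[(b$'$)] $g(v^*)=0$ and $g(v)\to 0$ as $v\uparrow v^*$,
\item[(c$'$)] $1+f'(u)g'(v)\geq 0$ for a.e.\ $(u,v)\in J^2$ with $u<v$,
\item[(d$'$)] $f'g-fg'\geq 0$ a.e.\ on $J$.
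\end{itemize}
On $J^2$, the left-hand sides of (c$'$) and (d$'$) are the densities of the mass above the diagonal and on the diagonal.
\end{coro}

\Proof By Corollary~\ref{corosym}, these left-hand sides are the functions $c_\pi$.

Suppose that $C^{f,g}$ is a copula. If $g(v_0)\neq 0$, then $f=(C^{f,g}-\Pi)(\cdot,v_0)/g(v_0)$ on $[0,v_0]$. Hence $f$ is Lipschitz on this interval and $f(0)=0$. Since $v_0$ can be taken arbitrarily close to $v^*$, $f$ is locally Lipschitz on $J$ and satisfies (a$'$). The function $g$ is treated in the same way. Setting $f$ and $g$ to zero outside $J$ does not change $C^{f,g}$ and gives a regular system. Theorem~\ref{theocop} then yields (c$'$) and (d$'$).

Conversely, (a$'$) and (b$'$) imply $C^{f,g}=\Pi$ outside $J^2$, so that only continuity has to be checked in Theorem~\ref{theocop}. Step~3 of its proof applies to the rectangles contained in $J^2$, which therefore have non-negative volume. Let $u_*<s<u\leq v<t<v^*$. Using $[s,u]\times[v,t]$ and letting $s\downarrow u_*$ and $t\uparrow v^*$, we obtain $f(u)g(v)\leq(u-u_*)(v^*-v)$. In particular, $f(s)g(s)\leq s-u_*$. The rectangle $[s,u]\times[s,v]$ gives
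$$
(u-s)(v-s)+f(u)g(v)-f(s)[g(u)+g(v)]+f(s)g(s)\geq 0,
$$
and $s\downarrow u_*$ yields $f(u)g(v)\geq-(u-u_*)(v-u_*)$. Similarly, $[u,t]\times[v,t]$ yields $f(u)g(v)\geq-(v^*-u)(v^*-v)$. Hence $|f(u)g(v)|\leq\min(u-u_*,v^*-v)$, and $C^{f,g}$ is continuous.
\CQFD

\noindent Since $f'g-fg'=-\phi^2\theta'$ under (S), we recover Theorem~1 and Proposition~1 of~\cite{AG}. Without (S), condition (d$'$) only requires $\theta$ to be non-increasing on each subinterval of $J$ where $\phi$ does not vanish.

\section{Measures of association}
\label{measure}

In this section $d=2$. We denote by ${\cal G}_s$ the set of all copulas of the form~(\ref{deffg}). We denote by ${\cal G}$ the larger set of copulas equal to $uv+f_1(u)g_1(v)$ for $u\leq v$ and to $uv+f_2(v)g_2(u)$ for $u\geq v$, with four arbitrary functions.

\subsection{Minimal copulas}

For $p\in(0,1/2]$ and $\alpha=p/(1-p)$, let $C^-_p=C^{f_p,g_p}$, where
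$$
f_p(u)=\min(u,\alpha(1-u)),\qquad g_p(v)=-\min(v,(1-v)/\alpha).
$$
On the intervals $I_1=(0,p)$, $I_2=(p,1-p)$ and $I_3=(1-p,1)$, the slopes of $f_p$ are $1,-\alpha,-\alpha$, and those of $g_p$ are $-1,-1,1/\alpha$. Thus, for $u<v$, the quantity $1+f_p'(u)g_p'(v)$ equals $1/p$ on $I_1\times I_3$, equals $1+\alpha$ on $I_2^2$, and vanishes a.e.\ elsewhere. Besides, $f_p'g_p-f_pg_p'=\alpha{\bf 1}_{I_2}$ a.e.

By Corollary~\ref{corobiv}, $C^-_p$ is a copula. It spreads a mass $p$ uniformly on each of $I_1\times I_3$ and $I_3\times I_1$, and the remaining mass is a rescaled copy of $\alpha M+(1-\alpha)\Pi$ on $I_2^2$. It has the form~(\ref{eqAG}), with $\phi=f_p$ and
\begin{equation}
\label{eqtheta}
\theta=-1\mbox{ on }[0,p],\qquad \theta(u)=-\frac{u}{\alpha(1-u)}\mbox{ on }I_2,\qquad \theta=-\alpha^{-2}\mbox{ on }[1-p,1].
\end{equation}

\begin{theo}
\label{theomin}
For every $C\in{\cal G}_s$, there exists $p\in(0,1/2]$ such that $C\geq C^-_p$ on $I^2$. The copulas $C^-_p$ are exactly the minimal elements of ${\cal G}_s$ for the pointwise order. For $C\in{\cal G}$, the same inequality holds on each of the triangles $\{u\leq v\}$ and $\{u\geq v\}$, with a value of $p$ which may depend on the triangle.
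\end{theo}

\Proof It is enough to prove the inequality on the triangle $0<u\leq v<1$, where $K(u,v)=uv-C(u,v)$ is a product of univariate functions. The Fr\'echet bounds read
\begin{equation}
\label{eqFrechet}
-u(1-v)\leq K(u,v)\leq\min(uv,(1-u)(1-v)).
\end{equation}
We claim that, if $u\leq v$, $s\leq t$, $K(u,v)>0$ and $K(s,t)>0$, then
\begin{equation}
\label{eqkey}
K(u,v)K(s,t)\leq u(1-v)\,t(1-s).
\end{equation}
We use~(\ref{eqFrechet}) and the fact that $x(1-y)\leq y(1-x)$ for $x\leq y$.
\begin{enumerate}
\item[(i)] If $v\leq t$, the product is at most $uv(1-s)(1-t)$, and $v(1-t)\leq t(1-v)$.
\item[(ii)] If $s\leq u$, it is at most $(1-u)(1-v)st$, and $s(1-u)\leq u(1-s)$.
\item[(iii)] Otherwise $u<s\leq t<v$. The product then equals $K(u,t)K(s,v)$, and these two factors have the same sign. If they are positive, it is at most $ut(1-s)(1-v)$. If they are negative, it is at most $u(1-t)s(1-v)$, and $s(1-t)\leq t(1-s)$.
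\end{enumerate}
This proves~(\ref{eqkey}). If $K\leq 0$ on the triangle, any $p$ is suitable. Otherwise, let
$$
\alpha=\sup_{0<s\leq t<1}\frac{K(s,t)}{t(1-s)}>0.
$$
We have $\alpha\leq 1$, because $K(s,t)\leq\sqrt{st(1-s)(1-t)}\leq t(1-s)$. From~(\ref{eqkey}), $K(u,v)\leq u(1-v)/\alpha$. Collecting the bounds, we get, with $p=\alpha/(1+\alpha)$,
$$
K(u,v)\leq\min\left(uv,\ \frac{u(1-v)}{\alpha},\ \alpha(1-u)v,\ (1-u)(1-v)\right)=-f_p(u)g_p(v),
$$
which is the desired inequality.

Finally, assume $C^-_p\leq C^-_{p'}$ and let $\alpha'=p'/(1-p')$. The function $\Pi-C^-_p$ equals $\alpha/4$ at $(1/2,1/2)$, and equals $u(1-v)/\alpha$ near $(0,1)$. Hence $\alpha\geq\alpha'$ and $\alpha\leq\alpha'$. The copulas $C^-_p$ are thus pairwise incomparable, and they are the minimal elements.
\CQFD

\subsection{Spearman's Rho}

For a pair $(U,V)$ with cdf $C$, recall that
$$
\rho(C)=12\int_{I^2}(C-\Pi)=6\,\E(U+V-1)^2-1.
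$$
Conditioning on the three squares which support $C^-_p$ gives
\begin{equation}
\label{eqrho}
\rho(C^-_p)=-1+2p^3+\frac{(1-2p)^3}{1-p}.
\end{equation}
For instance, $\rho(C^-_{1/2})=-3/4$ while $\rho(C^-_{1/3})=-47/54$. The derivative of~(\ref{eqrho}) has the sign of
$$
6p^2(1-p)^2-(1-2p)^2(5-4p),
$$
which increases from $-5$ to $3/8$ on $[0,1/2]$. Its unique zero $p^*\approx 0.35247$ is therefore the unique minimizer of~(\ref{eqrho}). We put
$$
\rho^*=\rho(C^-_{p^*})\approx-0.87275.
$$

\begin{theo}
\label{theorho}
\mbox{}
\begin{itemize}
\item[(i)] On ${\cal G}_s$ as well as on ${\cal G}$, the range of Spearman's Rho is $[\rho^*,1]$. The value $\rho^*$ is reached only by $C^-_{p^*}$.
\item[(ii)] On the copulas~(\ref{eqAG}) satisfying (S), the range is $(\rho^*,1)$.
\end{itemize}
\end{theo}

\Proof (i): Let $C\in{\cal G}$, and let $p_1,p_2$ be given by Theorem~\ref{theomin} on the two triangles. Then $\rho(C)\geq[\rho(C^-_{p_1})+\rho(C^-_{p_2})]/2\geq\rho^*$. Equality forces $p_1=p_2=p^*$ and, by continuity, $C=C^-_{p^*}$. The copula $M$ belongs to ${\cal G}_s$, with $f(u)=u$ and $g(v)=1-v$. The mixtures of $\Pi$ with $M$, or with $C^-_{p^*}$, also belong to ${\cal G}_s$, and they provide all the values in $[\rho^*,1]$.

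(ii): Under (S), the density is continuous on $\{u<v\}$, which excludes $C^-_{p^*}$. Moreover, $\theta(u)\phi^2(u)=O(u^2)$ at the origin. This excludes $M$, the only copula with $\rho=1$.

By~(\ref{eqtheta}) and Lemma~\ref{lemsmooth}, $C^-_{p^*}$ is a uniform limit of copulas satisfying (S). So is $M$: apply the lemma to $\phi(u)=u$ and $\theta(u)=\min(n,1/u-1)$, which generate a copula by Corollary~\ref{corobiv}, and let $n\to\infty$. Multiplying $\theta$ by $c\in(0,1]$ mixes the copula with $\Pi$ and multiplies $\rho$ by $c$. All the non-zero values of $(\rho^*,1)$ are thus reached. The value zero is obtained with $\theta=1$ and $\phi(u)=\sin(2\pi u)/(2\pi)$.
\CQFD

\noindent{\bf Remark.} Part (ii) shows that the lower bound $-3/4$ in Propositions~5 and~6 of~\cite{AG} fails under the assumptions of that paper. The argument given there compares $C_{\theta,\phi}$ with $uv+\theta(1)\phi(u)\phi(v)$, and applies to the latter function the bound known for copulas with constant $\theta$. However, this function need not be a copula. In example~(\ref{eqtheta}) with $p<1/2$, its density near the origin is $1-\alpha^{-2}<0$. As for the value $\rho=1$, it is reached in~\cite{AG} with a function $\theta$ which is unbounded at the origin. Let us also mention that a piecewise linear envelope, followed by smoothing, is used in~\cite{EPS} to maximize $\rho$ in a different family, of ratio type.

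\subsection{Kendall's Tau}

By Theorem~\ref{theomin}, the minimization of any concordance measure on ${\cal G}_s$ is a problem in one real variable. Here is the result for Kendall's Tau.

\begin{coro}
The range of Kendall's Tau on ${\cal G}_s$ is $[\tau^*,1]$, where
$$
\tau^*=\min_{0<p\leq 1/2}\left\{-1+2p^2+\frac{(1-2p)^2}{3}\left(2+\frac{1}{(1-p)^2}\right)\right\}\approx-0.6247.
$$
\end{coro}

\Proof Kendall's Tau is continuous and non-decreasing in $C$, and it equals $\alpha(\alpha+2)/3$ for $\alpha M+(1-\alpha)\Pi$, see~\cite{NELSEN}, Section~5.1. Two independent points drawn from $C^-_p$ are discordant unless they fall in the same square. Hence $1+\tau(C^-_p)=2p^2+(1-2p)^2[1+\alpha(\alpha+2)/3]$, so that $\tau(C^-_p)$ is the expression in braces. It tends to $0$ as $p\to 0$ and equals $-1/2$ at $p=1/2$, so the minimum exists. Theorem~\ref{theomin} and mixtures with $\Pi$ complete the proof.
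\CQFD

\section{Concepts of dependence}
\label{dependence}

A symmetric bivariate copula $C$ is said to be
\begin{itemize}
\item positively quadrant dependent (PQD) if $C\geq\Pi$,
\item extendible if, for every $d$, it is the bivariate margin of an exchangeable $d$-variate copula.
\end{itemize}
By de Finetti's theorem, extendible copulas are those of conditionally independent and identically distributed variables, see the survey~\cite{MAI}. Stochastic representations are given in~\cite{BW} for constant $\theta$ and in~\cite{SS2} for semilinear copulas. Below, unimodal means non-decreasing and then non-increasing, monotone functions being included.

\begin{theo}
\label{theoext}
Let $C^{f,g}$ be a copula such that $u_*<v^*$ and $f$ is positive and unimodal on $J$. Then $C^{f,g}$ is extendible if and only if it is PQD, that is, if and only if $g\geq 0$ on $J$.
\end{theo}

\Proof Since $f>0$ on $J$ and $C^{f,g}=\Pi$ outside $J^2$, PQD is equivalent to $g\geq 0$ on $J$. If $(U_1,\dots,U_d)$ is an exchangeable extension, the variance of $\sum_i{\bf 1}\{U_i\leq u\}$ is $du(1-u)+d(d-1)f(u)g(u)$. Letting $d\to\infty$ shows that the condition is necessary. For the converse, we assume $g\geq 0$ on $J$ and build a random cdf from a reversed martingale.

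\noindent 1. Fix a grid $u_*=t_0<t_1<\dots<t_{n+1}=v^*$. Write $h_i=t_{i+1}-t_i$, $f_i=f(t_i)$ and $g_i=g(t_i)$, so that $f_0=g_{n+1}=0$. For $1\leq i\leq n$, let
$$
\theta_i=\frac{g_i}{f_i}\geq 0,\qquad a_i=\max_{0\leq j<i}\frac{f_{j+1}-f_j}{h_j}>0.
$$
The sequence $(\theta_i)$ is non-increasing by (d$'$). There is $\ell\geq 1$ such that $f_0\leq\dots\leq f_\ell\geq\dots\geq f_n$, and thus $a_1\leq\dots\leq a_\ell=\dots=a_n=:a$. Property (P3) on the rectangles $[t_j,t_{j+1}]\times[t_i,t_{i+1}]$, $j<i$, gives
\begin{equation}
\label{eqstar}
h_i+a_i(g_{i+1}-g_i)\geq 0,\qquad 1\leq i\leq n.
\end{equation}
We construct a centered martingale $Z_n,Z_{n-1},\dots,Z_1$ such that $\E Z_i^2=\theta_i$, $Z_i\geq-1/a_i$, and the variables $F_i=t_i+f_iZ_i$ satisfy $t_0\leq F_1\leq\dots\leq F_n\leq t_{n+1}$. We use the following fact: for $x\leq z\leq y$, there is a unique law on $\{x,y\}$ with mean $z$, and its variance is $(z-x)(y-z)$.

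\noindent 2. Let $Z_n$ be centered with values in $\{-1/a,a\theta_n\}$. Its variance is $\theta_n$, and $F_n\leq t_n+ag_n\leq t_{n+1}$ by~(\ref{eqstar}). For $i=n-1,\dots,\ell$, draw $Z_i$ in $\{-1/a,a\theta_i\}$ with conditional mean $Z_{i+1}$. This is possible because $\theta_{i+1}\leq\theta_i$, and the variance of $Z_i$ is $\theta_i$. If $Z_{i+1}=-1/a$, then $Z_i=-1/a$ and $F_{i+1}-F_i=h_i-(f_{i+1}-f_i)/a\geq 0$. Otherwise, (\ref{eqstar}) gives $F_{i+1}=t_{i+1}+ag_{i+1}\geq t_i+ag_i\geq F_i$.

\noindent 3. For $i=\ell-1,\dots,1$, we have $0\leq f_{i+1}-f_i\leq a_{i+1}h_i$ and $Z_{i+1}\geq-1/a_{i+1}\geq-1/a_i$. Consequently,
$$
Y_i:=\frac{h_i+(f_{i+1}-f_i)Z_{i+1}}{f_i}\geq 0.
$$
Toss an independent coin with success probability $\eta_i$. In case of success, draw $Z_i$ in $\{-1/a_i,\,Z_{i+1}+Y_i\}$ with conditional mean $Z_{i+1}$. Otherwise, put $Z_i=Z_{i+1}$. In both cases, $Z_i\geq-1/a_i$ and $F_i\leq t_i+f_i(Z_{i+1}+Y_i)=F_{i+1}$. Moreover, $\E Z_i^2=\theta_{i+1}+\eta_iw_i$ where, by~(\ref{eqstar}),
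$$
w_i=\E[(Z_{i+1}+1/a_i)Y_i]=\frac{(f_{i+1}-f_i)\theta_{i+1}+h_i/a_i}{f_i}\geq\theta_i-\theta_{i+1}\geq 0.
$$
We can thus choose $\eta_i\in[0,1]$ such that $\E Z_i^2=\theta_i$. At the end of the construction, $F_1\geq t_1-f_1/a_1=t_0$.

\noindent 4. Let $F$ be the random cdf which is the identity on $I\setminus J$, takes the values $F_i$ at $t_1,\dots,t_n$, and is linear between grid points. Since $\E F(u)=u$, the function $\E[F(u_1)\cdots F(u_d)]$ is an exchangeable copula. For $i\leq j$, the martingale property gives $\E Z_iZ_j=\theta_j$, hence $\E F_iF_j=t_it_j+f_ig_j$. The bivariate margin therefore coincides with $C^{f,g}$ on the grid and outside $J^2$. Copulas being uniformly Lipschitz, it converges uniformly to $C^{f,g}$ as the mesh tends to zero. The set of exchangeable $d$-variate copulas is compact, and any limit point is the required extension.
\CQFD

\noindent When $\theta\geq 0$ is non-increasing, $C_{\theta,\phi}-\Pi$ is the covariance function of $\phi(u)\beta(\theta(u))$, where $\beta$ is a Brownian motion. One might then expect extendibility for every positive $\phi$. The next result shows that this is false.

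\begin{prop}
There is a PQD copula $C_{\theta,\phi}$ satisfying (S), with $\theta$ and $\phi$ positive on $(0,1)$, which is not extendible.
\end{prop}

\Proof Let $f$ and $g$ interpolate linearly the following values:
$$
\begin{array}{c|cccccc}
10u&0&3&4&5&6&10\\ \hline
10f(u)&0&3&2&2&4&0\\
10g(u)&0&3&2&1&2&0
\end{array}
$$
On the five successive intervals $E_1,\dots,E_5$, the slopes of $f$ are $1,-1,0,2,-1$, and those of $g$ are $1,-1,-1,1,-1/2$. The ratio $\theta=g/f$ equals $1$ on $E_1\cup E_2$, decreases linearly on $E_3$, and equals $1/2$ afterwards. By Corollary~\ref{corobiv}, $C^{f,g}$ is a copula. The masses of the rectangles $E_i\times E_j$, multiplied by $100$, form the matrix
$$
\Gamma=\begin{pmatrix}
18&0&0&6&6\\ 0&2&2&0&6\\ 0&2&3&1&4\\ 6&0&1&3&0\\ 6&6&4&0&24
\end{pmatrix}.
$$
Suppose that $C^{f,g}$ is extendible. In a $d$-variate extension, consider ten times the proportion of coordinates lying in each $E_i$. A limit in distribution along a subsequence $d\to\infty$ is a random vector $x\geq 0$ such that $\sum_ix_i=10$, $\E x=(3,1,1,1,4)$ and $\E x_ix_j=\Gamma_{ij}$.

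Both $x_1+3x_2$ and $2x_4+x_5$ have mean $6$ and second moment $36$, so that they equal $6$ almost surely. Also, $x_1x_2=x_1x_3=x_4x_5=0$ almost surely. On the event $\{x_1>0\}$, which has positive probability, we get successively $x_2=x_3=0$, $x_1=6$, $x_4+x_5=4$ and $x_4=x_5=2$. This contradicts $x_4x_5=0$.

By compactness, the set of extendible copulas is closed. Lemma~\ref{lemsmooth} then provides a non-extendible example satisfying (S).
\CQFD

\section{Sub-families and examples}
\label{secsub}

\subsection{The case of a single product}

Let $C(u)=\prod_ig_i(u_{(i)})$, with regular generators which are positive on $(0,1)$. Corollary~\ref{corosym} gives
$$
c_\pi(t)=C(t^\pi)\prod_{j=1}^k(\log h_{m_j,n_j})'(t_j),\qquad
h_{m,n}=\prod_{l=0}^{n-1}g_{m+l+1}^{(-1)^l\binom{n-1}{l}}.
$$
The $h_{m,n}$ are the functions whose monotonicity appears in the criterion of~\cite{MSS}.

\subsection{Multivariate FGM copulas with functional parameters}

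The direct $d$-variate analogue of~(\ref{eqAG}) is
\begin{equation}
\label{eqmulti}
C(u)=\prod_{i=1}^du_i+\sum_{S\subset[d],\,|S|\geq 2}\theta_S\Big(\max_{i\in S}u_i\Big)\prod_{i\in S}\phi_i(u_i)\prod_{i\notin S}u_i.
\end{equation}
Constant functions $\theta_S$ give the multivariate FGM and Sarmanov forms.

\begin{coro}
Let the $\theta_S$ and the $\phi_i$ be absolutely continuous on $I$, with $\phi_i(0)=0$ and $\theta_S(1)\prod_{i\in S\setminus\{j\}}\phi_i(1)=0$ for all $j\in S$. Then~(\ref{eqmulti}) is a copula if and only if the following two conditions hold.
\begin{itemize}
\item[(i)] For a.e.\ $u\in I^d$, denoting by $m(S)$ the index of the largest $u_i$, $i\in S$,
$$
1+\sum_{|S|\geq 2}(\theta_S\phi_{m(S)})'(u_{m(S)})\prod_{i\in S\setminus\{m(S)\}}\phi_i'(u_i)\geq 0.
$$
\item[(ii)] For every $B\subset[d]$ with $|B|\geq 2$, and for a.e.\ $(t,(u_i)_{i\notin B})$,
$$
(-1)^{|B|-1}\prod_{i\in B}\phi_i(t)\ \sum_{S\supseteq B}\theta_S'(t)\prod_{i\in S\setminus B}\phi_i'(u_i){\bf 1}\{u_i<t\}\geq 0.
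$$
\end{itemize}
\end{coro}

\Proof Conditions (a) and (b) of Theorem~\ref{theocop} hold, and the partitions into singletons give (i). For any $\pi$, the contribution to $c_\pi$ of each term of~(\ref{eqmulti}) factorizes over the blocks, $\theta_S$ being attached to the last block which meets $S$. Let $B$ be a block with $|B|\geq 2$. For $i\in B$, the derivative of the factor $\phi_i$ or $u_i$ has coefficient $\sum_{i\in A\subset B}(-1)^{|B\setminus A|}=0$. If $\theta_S$ is attached to $B$, its derivative has coefficient
$$
\sum_{A\subset B,\,A\cap S\neq\emptyset}(-1)^{|B\setminus A|}=-\sum_{A\subset B\setminus S}(-1)^{|B\setminus A|}=(-1)^{|B|-1}{\bf 1}\{B\subset S\}.
$$
Hence $c_\pi=0$ if at least two blocks are not singletons. If $B$ is the only such block, $c_\pi$ is the expression in (ii).
\CQFD

\subsection{Explicit exchangeable extensions}

Let $C^{f,g}$ be a copula with $f,g>0$ on $(0,1)$, and suppose that $f'\leq a$ and $g'\geq-1/a$ a.e.\ for some $a>0$. By (c$'$), this holds with $a=f'(0^+)$ when $f$ is concave, for instance when $f(u)=u$ or $f(u)=u(1-u)$. On $(0,1)$, the functions
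$$
F_-(u)=u-f(u)/a,\qquad F_+(u)=u+ag(u),\qquad G=\frac{f}{f+a^2g}
$$
are non-decreasing, and $0\leq F_-\leq F_+\leq 1$. Take a random $\xi\in I$ with $\P(\xi\leq u)=G(u)$ on $(0,1)$. Let $F(u)=F_-(u)$ for $u<\xi$ and $F(u)=F_+(u)$ for $u\geq\xi$, that is,
$$
F(u)=u+\frac{f(u)}{aG(u)}\big({\bf 1}\{\xi\leq u\}-G(u)\big).
$$
Then $\E F(u)=u$ and $\E F(u)F(v)=uv+f(u)g(v)$ for $u\leq v$. Sampling independently from $F$ therefore gives an extension of $C^{f,g}$ to any dimension. On $(0,1)^d$, it equals
$$
\sum_{k=0}^d\big[G(u_{(k+1)})-G(u_{(k)})\big]\prod_{i\leq k}F_-(u_{(i)})\prod_{i>k}F_+(u_{(i)}),
$$
with the conventions $G(u_{(0)})=0$ and $G(u_{(d+1)})=1$. This is a sum of products of the kind considered in Section~\ref{secdef}. When $g/f$ is constant, $\xi$ takes its values in $\{0,1\}$, and we find a Bernoulli mixture as in~\cite{BW}.

\section*{Appendix: Auxiliary lemmas}

\begin{lemm}
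\label{lemreg}
Let $H(x)=\sum_{r=1}^R\prod_{i=1}^dg_{r,i}(x_i)$ and $T=\{0\leq x_1\leq\dots\leq x_d\leq 1\}$. The reduction described in the proof changes neither $R$ nor the values of $H$ on $T$. If $H$ is Lipschitz on $T$, the reduced generators are locally Lipschitz outside a finite set.
\end{lemm}

\Proof Write $g_i=(g_{1,i},\dots,g_{R,i})$. Let $\odot$ be the entrywise product of ${\mathbb R}^R$, an empty product being $(1,\dots,1)$. Fix $k\in[d]$ and define the subspaces
\begin{align*}
V_t&={\rm span}\{g_1(x_1)\odot\dots\odot g_{k-1}(x_{k-1}):\ 0\leq x_1\leq\dots\leq x_{k-1}\leq t\},\\
W_t&={\rm span}\{g_{k+1}(x_{k+1})\odot\dots\odot g_d(x_d):\ t\leq x_{k+1}\leq\dots\leq x_d\leq 1\},
\end{align*}
and $E_t={\rm span}(V_t\odot W_t)$. For $x\in T$, we have $H(x)=\langle g_k(x_k),w(x)\rangle$, where $w(x)=\bigodot_{i\neq k}g_i(x_i)$ belongs to $E_{x_k}$. We may therefore replace $g_k(t)$ by its orthogonal projection $\tilde g_k(t)$ on $E_t$ without changing $H$ on $T$. The reduction consists in doing so successively for $k=1,\dots,d$.

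The spaces $V_t$ increase with $t$ and the spaces $W_t$ decrease. Their dimensions being bounded integers, both are locally constant outside a finite set. Let $[s,s']$ be an interval on which they are constant. There, $E_t={\rm span}(V_s\odot W_{s'})$. This space has a basis made of vectors $w(x)$ with $x_1\leq\dots\leq x_{k-1}\leq s$ and $s'\leq x_{k+1}\leq\dots\leq x_d$. For each of them and for $t\in[s,s']$,
$$
\langle\tilde g_k(t),w(x)\rangle=H(x_1,\dots,x_{k-1},t,x_{k+1},\dots,x_d),
$$
and the point on the right-hand side lies in $T$. If $H$ is Lipschitz on $T$, then $\tilde g_k$ is Lipschitz on $[s,s']$. The later replacements leave $\tilde g_k$ unchanged.
\CQFD

\begin{lemm}
\label{lemsum}
Let $C$ be of the form~(\ref{defcop}) and $\pi=(B_1,\dots,B_k)$. Let $J_1<\dots<J_k$ be disjoint compact intervals on which the generators are absolutely continuous. Cut each $J_j$ into $2^n$ equal pieces, and let $S_n$ be the sum of the volumes of the diagonal cells. Then $S_n\to\int_{J_1\times\dots\times J_k}c_\pi(t)\,dt$.
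\end{lemm}

\Proof Consider a diagonal cell $Q'=\prod_j[s_j,s'_j]^{B_j}$. For $A\subset[d]$, let $x^A$ be its vertex with coordinates $s'_j$ on $B_j\cap A$ and $s_j$ on $B_j\setminus A$. Then $\Delta(Q')=\sum_A(-1)^{d-|A|}C(x^A)$.

For $L\subset[k]$, put $B_L=\bigcup_{j\in L}B_j$. If $L\neq[k]$, then $\sum_A(-1)^{d-|A|}C(x^{A\cap B_L})=0$, as can be seen by pairing the sets $A$ which differ only by a fixed index outside $B_L$. Hence
$$
\Delta(Q')=\sum_{A\subset[d]}(-1)^{d-|A|}\sum_{L\subset[k]}(-1)^{k-|L|}C(x^{A\cap B_L}).
$$
For fixed $A$, all the points $x^{A\cap B_L}$ belong to the same set $T_{\sigma(A)}$. Using~(\ref{defcop}) on this set, we obtain
$$
\Delta(Q')=\sum_{A\subset[d]}(-1)^{d-|A|}\sum_{r=1}^R\prod_{j=1}^kP_{A,r,j}(s_j)\big[Q_{A,r,j}(s'_j)-Q_{A,r,j}(s_j)\big].
$$
Summing over the diagonal cells turns each factor into a Riemann-Stieltjes sum. Since $P_{A,r,j}$ is continuous and $Q_{A,r,j}$ is absolutely continuous, this sum converges to $\int_{J_j}P_{A,r,j}\,Q'_{A,r,j}$. The result follows from~(\ref{defc}).
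\CQFD

\begin{lemm}
\label{lemsmooth}
Let $C_{\theta,\phi}$ be a copula such that $\theta$ and $\phi$ are continuous and piecewise continuously differentiable on $I$, and do not vanish on $(0,1)$. Then it is a uniform limit of copulas $C_{\theta_n,\phi_n}$ satisfying (S), whose generators have the same signs as $\theta$ and $\phi$.
\end{lemm}

\Proof Let $\psi_n$ be an increasing, continuously differentiable bijection of $I$ which fixes the finitely many break points, has zero derivative at these points, and satisfies $\psi_n'\leq 1+1/n$. Then $|\psi_n(u)-u|\leq 1/n$. The functions
$$
\theta_n=\theta\circ\psi_n,\qquad \phi_n=\frac{\phi\circ\psi_n}{1+1/n}
$$
satisfy (S) and converge uniformly to $\theta$ and $\phi$. Conditions (a$'$) and (b$'$) are preserved, and so is (d$'$) since $\theta_n$ is non-increasing. For $u<v$ outside the break points, $\phi_n'(u)(\theta_n\phi_n)'(v)$ is the product of a number in $[0,1]$ by $\phi'(\psi_n(u))\,(\theta\phi)'(\psi_n(v))$. The latter quantity is at least $-1$, by (c$'$) and continuity. Corollary~\ref{corobiv} shows that $C_{\theta_n,\phi_n}$ is a copula.
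\CQFD

\end{document}
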